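\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{\LARGE \bf Dissipativity on Cones: Nash Convergence of Impartial
Pairwise Comparison Dynamics Beyond Weighted Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arcak and Martins proved that the Nash equilibria of a population game form a
globally asymptotically stable (GAS) set when the evolutionary dynamics are Nash
stationary and $\delta$-dissipative, and the payoff Jacobian satisfies a matching
quadratic inequality in every tangent direction. We show that fewer directions
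matter for populations with impartial pairwise comparison (IPC) protocols. For
GAS, it suffices that the inequality hold on the cone generated by
payoff-improving switches. When several IPC populations share their payoffs and
protocol, global attraction, though not stability, follows from the inequality
on the part of this cone where they move proportionally. When all protocols are
IPC and of finite order, and weighted contraction holds with a uniform margin on
the cone, each trajectory converges to a single equilibrium, at a rate with sharp
exponent. The results extend to dynamic payoffs under conditions on their storage
functions. We apply them to mixed autonomy congestion games with link-dependent
headways, which are in general neither weighted contractive nor weighted
potential games. With nondecreasing delays, a common IPC protocol and a uniform
share of autonomous vehicles, the equilibrium set attracts every trajectory, for
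every network and all headways.
\end{abstract}

\section{Introduction}

In a population game, many agents repeatedly reconsider their strategies in the
light of payoffs that depend on the choices of all of them. The aggregate
behavior is described by a feedback loop. An evolutionary dynamics model (EDM)
turns payoffs into motion of the social state, and a game or a payoff dynamics
model (PDM) turns the social state into payoffs. Arcak and Martins~\cite{AM} gave
a modular test for global asymptotic stability (GAS) of the Nash equilibria of
this loop. Their test constrains the payoff mechanism in every direction tangent
to the state space. This article asks in which directions the constraint is
actually needed.

\subsection{Motivation: link-dependent headways}

The main example in~\cite{AM} is a road network shared by regular and autonomous
vehicles. Because it keeps a shorter headway, an autonomous vehicle loads a link
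only $\mu$ times as much as a regular one. When $\mu$ is the same on all links,
the game is weighted contractive and the test applies.

In the underlying traffic models~\cite{LCP,MH}, however, the factor depends on
the link. The game is then in general neither monotone nor potential~\cite{LCP},
and its equilibria can have different total delays~\cite{MH}. Weighted
contractivity can be lost under an arbitrarily small dependence on the link
(Remark~\ref{rem:notweighted}). Moreover, even for constant $\mu$ the equilibria
typically form a continuum, and GAS of this set does not say whether the route
flows converge.

\subsection{Contributions and Relation To Earlier Work}

Our main result, Theorem~\ref{thm:main}, contains~\cite[Theorem~1]{AM}. It
improves that theorem in three ways when populations follow impartial pairwise
comparison (IPC) protocols, such as Smith's~\cite{Smith}.
\begin{itemize}
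\item For GAS, the Jacobian inequality is needed only on the cone generated by
switches to better strategies.
\item For global attraction, it is needed only on the part of that cone where
populations with the same payoffs and protocol move proportionally. These
populations may affect the payoffs in entirely different ways.
\item If all protocols are IPC of order $k$ (Definition~\ref{def:ipc}), and
weighted contraction holds with a uniform margin on the cone, then each
trajectory converges to one equilibrium at the rate $t^{-1/k}$.
\end{itemize}
Theorem~\ref{thm:deficit} obtains the last conclusion for games with payoffs in a
fixed affine subspace that contract strictly along that subspace and may expand
slightly in other directions. Theorem~\ref{thm:pdm} extends
Theorem~\ref{thm:main} to PDMs.

For link-dependent headways we prove global attraction under a common IPC
protocol and a uniform share of autonomous vehicles. For arbitrary shares and IPC
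protocols we prove GAS when the delays have positive slopes and the headway
factors lie in a band whose width depends on the routes and slopes.
Proposition~\ref{prop:nopi} exhibits a network that our theorem covers and that
fails the test of~\cite{AM} for every supply rate.

The test of~\cite{AM} builds on the Lyapunov functions of~\cite{Smith,HS} and the
passivity methods of~\cite{FS,PMS}. It has since been extended to
strategy-dependent revision rates~\cite{KM} and infinite strategy
sets~\cite{ALSA}, and passivity has been established for hybrid
protocols~\cite{Cer}. These works enlarge the class of EDMs and retain a
condition on the game in all directions. Counterclockwise
dissipativity~\cite{MCH,HCJM,JM} covers many other payoff mechanisms, but a
memoryless game has that property only if it is a potential
game~\cite[Theorem~1]{MCH}. Ely and Sandholm~\cite{ES} reduce heterogeneous
populations to an aggregate under best response dynamics. There the agents
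differ in their preferences, whereas in our groups they differ in their effect on
others.

Several ingredients are classical. The IPC storage function is that
of~\cite{HS}. Lemma~\ref{lem:mix} uses the decrease of convex divergences under
Markov evolution~\cite{Mor}, and Lemma~\ref{lem:cone} is a finiteness argument in
the style of Hoffman~\cite{Hof}. Bounding path length by a power of a Lyapunov
function goes back to \L ojasiewicz~\cite{Loj}; see also~\cite{BB}. The cross term
in the proof of Theorem~\ref{thm:pdm} is a standard device~\cite{MM}.

\subsection{Outline of the Paper}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} proves
the main theorem. Section~\ref{sec:deficit} treats games with a deficit of
contraction and the congestion example. Section~\ref{sec:pdm} turns to dynamic
payoffs.

\section{Model Description}\label{sec:model}

Population $r\in\{1,\dots,\rho\}$ has $n^r$ strategies and mass $m^r>0$. Its state
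$x^r\in\R^{n^r}_{\ge0}$ has entries that sum to $m^r$. The social states
$x=(x^1,\dots,x^\rho)$ form the set $\X\subset\R^n$, whose tangent space $T\X$
consists of the vectors with zero sum in each population. We write $|\cdot|$ for
the Euclidean norm. The letters $c$ and $C$ denote positive constants that may
change from line to line and do not depend on time or on the initial state.

A game is a continuously differentiable map $F$ from a neighborhood of $\X$ to
$\R^n$, with Jacobian $DF$. A state $x$ is a best response to $p\in\R^n$ if it
maximizes $y^Tp$ over $y\in\X$, and $NE(F)$ is the set of $x$ that are best
responses to $F(x)$. An EDM is a system $\dot x^r=\nu^r(x^r,p^r)$ with locally
Lipschitz right side that keeps $x$ in $\X$. It is \emph{Nash stationary} if
$\nu(x,p)=0$ exactly when $x$ is a best response to $p$. Until
Section~\ref{sec:pdm}, the closed loop is
\begin{equation}\label{eq:loop}
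\dot x=\nu(x,F(x)).
\end{equation}

\begin{definition}{\bf ($\delta$-dissipativity~\cite{AM})}
An EDM is $\delta$-dissipative with supply rate $\Pi=\Pi^T$ if there are a
continuously differentiable $S\ge0$ and a function $\sigma\ge0$ on
$\X\times\R^n$, each vanishing exactly where $\nu$ does, such that
\begin{equation}\label{eq:diss}
\frac{\partial S}{\partial x}\nu+\frac{\partial S}{\partial p}u
\le-\sigma+\begin{bmatrix}u\\ \nu\end{bmatrix}^T\Pi
\begin{bmatrix}u\\ \nu\end{bmatrix},\qquad x\in\X,\quad p,u\in\R^n .
\end{equation}
\end{definition}

A \emph{switch} is a triple $e=(r,i,j)$ with $i\ne j$, representing a move from
strategy $i$ to strategy $j$ in population $r$. Its direction $a_e\in T\X$ has
entry $-1$ at $(r,i)$, entry $1$ at $(r,j)$, and zeros elsewhere. Its gain is
$d_e:=a_e^Tp=p^r_j-p^r_i$, and its source mass is $x_e:=x^r_i$.

\begin{definition}\label{def:ipc}{\bf (IPC protocols and their order)}
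An IPC protocol for population $r$ consists of locally Lipschitz functions
$\phi^r_j$ that are positive on $(0,\infty)$ and zero elsewhere. For $e=(r,i,j)$
put
\[
\phi_e:=\phi_j^r,\qquad \Psi_e(s):=\int_0^s\phi_e,\qquad J_e:=x_e\phi_e(d_e).
\]
The velocity of the population is the sum of $J_ea_e$ over its switches. The
protocol has order $k\ge1$ if, for some $c>0$ and all its switches,
\begin{equation}\label{eq:order}
\phi_e(s)\ge cs^k,\qquad s\phi_e(s)\ge c\Psi_e(s),\qquad 0<s\le1 .
\end{equation}
\end{definition}

With a smaller $c$, \eqref{eq:order} extends to any bounded range of positive
$s$. Its second inequality is automatic for nondecreasing $\phi_e$. Smith's
protocol, $\phi_e(s)=\max\{s,0\}$, has order $1$.

Suppose that all populations are IPC, and let $\lambda:=\sum_eJ_e$ be the total
rate of switching. Given weights $w^r>0$, let $W:=\mathrm{diag}(w^rI_{n^r})$,
write $w_e:=w^r$ for $e=(r,i,j)$, and set
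\begin{equation}\label{eq:S}
S:=\sum_ew_ex_e\Psi_e(d_e),\qquad
\sigma:=-\frac{\partial S}{\partial x}\nu,\qquad
\Pi_W:=\frac12\begin{bmatrix}0&W\\W&0\end{bmatrix}.
\end{equation}
Since $\partial S/\partial p=(W\nu)^T$, \eqref{eq:diss} holds with equality for
$\Pi=\Pi_W$. Let $g_i^r:=\sum_l\int_0^{p^r_l-p^r_i}\phi^r_l$. If $p^r_j>p^r_i$,
each summand of $g_i^r$ is at least the corresponding summand of $g_j^r$, and for
$l=j$ they differ by $\Psi_e(d_e)$. Hence
\begin{equation}\label{eq:sigma}
\sigma=\sum_{e=(r,i,j)}w_eJ_e(g_i^r-g_j^r)\ \ge\ \sum_ew_eJ_e\Psi_e(d_e).
\end{equation}
Also $p^T\nu=\sum_eJ_ed_e$, so each of $\nu$, $\lambda$, $S$ and $\sigma$ vanishes
exactly when $x$ is a best response to $p$. This recovers the known fact that IPC
models are Nash stationary and $\delta$-dissipative with supply rate
$\Pi_W$~\cite{HS,FS,AM}. Whenever all populations are IPC and $\Pi=\Pi_W$, we use
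the functions in~\eqref{eq:S}. A game is \emph{weighted contractive} if, for some
$W$, $\zeta^TWDF(x)\zeta\le0$ for all $x\in\X$ and $\zeta\in T\X$.

\section{Dissipativity on Cones and a Convergence Theorem}\label{sec:main}

We first define the directions in which the game will be tested, and the strong
form of convergence that we seek.

\begin{definition}{\bf (Improving directions)}
The cone $K(p)$ consists of the $\zeta\in T\X$ whose component in each IPC
population is a nonnegative combination of that population's directions $a_e$
with $d_e>0$. The components of other populations are unrestricted. In
particular, $\nu(x,p)\in K(p)$.
\end{definition}

\begin{definition}\label{def:groups}{\bf (Groups and proportional directions)}
Fix a partition of the populations into groups, such that the members of any
group with more than one member have the same strategies, the same IPC protocol,
and the same payoff vector at every state. Define
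\[
\cL:=\{\zeta\in T\X:\ \zeta^r/m^r=\zeta^s/m^s
\text{ whenever $r$ and $s$ are in the same group}\}.
\]
The partition into singletons is always allowed, and gives $\cL=T\X$.
\end{definition}

\begin{definition}\label{def:settle}{\bf (Settling)}
A closed loop with IPC populations settles at order $k$ if each rest point is
Lyapunov stable and each trajectory converges to a rest point $x_\infty$, with
\[
|x(t)-x_\infty|+\int_t^\infty\lambda\ \le\ C(1+t)^{-1/k},\qquad t\ge0 .
\]
\end{definition}

The velocity of the EDM need not lie in $\cL$. The first lemma shows that it does
so in the limit, whatever the game.

\begin{lemma}\label{lem:mix}
At every point of the $\omega$-limit set $\Omega$ of a trajectory
of~\eqref{eq:loop}, we have $\nu\in\cL$.
\end{lemma}

\begin{proof}
Fix a group $G$ with more than one member, and omit the population index from its
common payoffs and protocol. For each strategy $i$ let
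$\chi_i:=(x_i^r)_{r\in G}$ and $y_i:=\mathbf 1^T\chi_i$. Call $i$ occupied if
$y_i>0$, and then let $\pi_i:=\chi_i/y_i$ be its composition. The function
\[
H:=\sum_{i\text{ occupied}}|\chi_i|^2/y_i
\]
is continuous on $\X$, because its $i$th term lies between $0$ and $y_i$. The
dynamics transfer the vector $J_{ij}\pi_i$ per unit time from $\chi_i$ to
$\chi_j$, where $J_{ij}:=y_i\phi_j(p_j-p_i)$.

Consider an interior time of any trajectory. If $y_j=0$, then $\dot y_j=0$, since
$y_j$ is nonnegative and differentiable. Thus no flow enters or leaves $j$, and
the $j$th term of $H$ has derivative zero. For occupied $j$, the gradient of that
term is $2\pi_j-|\pi_j|^2\mathbf 1$. Summing over occupied $i$ and $j$ and using
$\mathbf 1^T\pi_i=1$, we obtain
\begin{equation}\label{eq:H}
\dot H=\sum_{i,j}J_{ij}\big(2\pi_i^T\pi_j-|\pi_j|^2-|\pi_i|^2\big)
=-\sum_{i,j}J_{ij}|\pi_i-\pi_j|^2 .
\end{equation}
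So $H$ is nonincreasing, and hence constant on $\Omega$. Since $\Omega$ is a union
of trajectories defined for all real times, the right side of~\eqref{eq:H}
vanishes on $\Omega$, and there no flow enters an unoccupied strategy.

Fix a point of $\Omega$. If all $J_{ij}$ vanish, then $\nu^r=0$ for all $r\in G$.
Otherwise some occupied strategy does not have maximal payoff. Every such
strategy sends positive flow to every strategy of maximal payoff. The latter are
therefore occupied, and by~\eqref{eq:H} all occupied strategies have the same
composition. This means that $x^r/m^r$ is the same for all $r\in G$. Since
$\nu^r$ is the same linear function of $x^r$ for all $r\in G$, the vectors
$\nu^r/m^r$ also coincide.
\end{proof}

The second lemma says that improving switches cannot nearly cancel, however small
their gains are.

\begin{lemma}\label{lem:cone}
For any finite family of vectors $b_e$ there is $\kappa>0$ with the following
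property. If $s_e\ge0$, and some vector $u$ satisfies $u^Tb_e>0$ whenever $s_e>0$,
then $\sum_es_e\le\kappa\,|\sum_es_eb_e|$.
\end{lemma}

\begin{proof}
Only finitely many nonempty sets have the form $I=\{e:u^Tb_e>0\}$. For each,
choose one vector $u_I$ that produces it, scaled so that $u_I^Tb_e\ge1$ for
$e\in I$. If $s$ is supported in $I$, then $\sum_es_e\le u_I^T\sum_es_eb_e$. Take
$\kappa$ at least as large as every $|u_I|$.
\end{proof}

When all populations are IPC, the choice $b_e=a_e$ and $u=p$ gives
\begin{equation}\label{eq:flux}
c\lambda\le|\nu|\le\sqrt2\,\lambda .
\end{equation}

\begin{lemma}\label{lem:power}
If all populations are IPC of order $k$ and $p$ ranges over a bounded set, then
\[
S\le C(\lambda^2+\sigma)^{\frac{k+2}{2k+2}} .
\]
\end{lemma}

\begin{proof}
Let $s>0$. By~\eqref{eq:order}, a switch with $d_e\le s$ has
$x_e\Psi_e(d_e)\le CsJ_e$, and a switch with $d_e>s$ has $x_e\le Cs^{-k}J_e$.
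With~\eqref{eq:sigma}, this gives $S\le C(s\lambda+s^{-k}\sigma)$, where $C$ does
not depend on $s$. If $\lambda=0$ then $S=0$. Otherwise take
$s=(\lambda^2+\sigma)^{1/(2k+2)}$.
\end{proof}

\subsection{Convergence for memoryless payoff mechanisms}

\begin{theorem}\label{thm:main}
Let the EDM be Nash stationary and $\delta$-dissipative with supply rate $\Pi$,
and define
\[
\Gamma_x(\zeta):=\begin{bmatrix}DF(x)\zeta\\ \zeta\end{bmatrix}^T\Pi
\begin{bmatrix}DF(x)\zeta\\ \zeta\end{bmatrix}.
\]
\begin{enumerate}
\item[(a)] If $\Gamma_x(\zeta)\le0$ for all $x\in\X$ and
$\zeta\in K(F(x))\cap\cL$, then every trajectory of~\eqref{eq:loop} converges to
the set $NE(F)$.
\item[(b)] If $\Gamma_x(\zeta)\le0$ for all $x\in\X$ and $\zeta\in K(F(x))$, then
$NE(F)$ is GAS.
\item[(c)] Let all populations be IPC of order $k$, and let $\Pi=\Pi_W$. If there
is $\beta>0$ with $\Gamma_x(\zeta)\le-\beta|\zeta|^2$ for all $x\in\X$ and
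$\zeta\in K(F(x))$, then, in addition, \eqref{eq:loop} settles at order $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $V(x):=S(x,F(x))$ is nonnegative and vanishes exactly on $NE(F)$.
By~\eqref{eq:diss}, every trajectory satisfies
\begin{equation}\label{eq:Vdot}
\dot V\le-\sigma+\Gamma_x(\nu).
\end{equation}

(a) Let $\Omega$ be an $\omega$-limit set. Lemma~\ref{lem:mix} gives
$\nu\in K(F(x))\cap\cL$ on $\Omega$, so $\dot V\le-\sigma$ there. Let $\bar x$
maximize $V$ over the compact set $\Omega$. A trajectory through $\bar x$ stays in
$\Omega$ for all real times, so $\dot V=0$ at $\bar x$. Hence $\sigma=0$ at
$\bar x$, which implies $V(\bar x)=0$. Therefore $\Omega\subset NE(F)$.

(b) Attraction follows from (a). By~\eqref{eq:Vdot}, $V$ is now nonincreasing along
all trajectories. Since $V$ is continuous on the compact set $\X$, its zero set is
stable.

(c) Put $\cD:=\lambda^2+\sigma$. By~\eqref{eq:flux}, \eqref{eq:Vdot} and
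Lemma~\ref{lem:power},
\begin{equation}\label{eq:key}
\dot V\le-c\,\cD,\qquad V\le C\,\cD^{\frac{k+2}{2k+2}} .
\end{equation}
Let $U:=V^{1/(k+2)}$, so that $U^{k+1}\le C\sqrt{\cD}$. On a nonconstant trajectory
$U$ stays positive, by uniqueness of solutions, and
\[
\dot U=\frac{\dot V}{(k+2)U^{k+1}}\le-c\sqrt{\cD}.
\]
This yields both $\dot U\le-cU^{k+1}$ and $\int_t^\infty\sqrt{\cD}\le CU(x(t))$.
As $U$ is bounded on $\X$, the first inequality gives
$U(x(t))\le C(1+t)^{-1/k}$. Since $|\dot x|\le\sqrt2\lambda\le\sqrt{2\cD}$, the
second shows that $x(t)$ has a limit $x_\infty$, that $V(x_\infty)=0$, and that the
bound in Definition~\ref{def:settle} holds. It also gives
$|x(t)-x(0)|\le CU(x(0))$ for all $t$. Because $U$ is continuous and vanishes at
each rest point, each rest point is stable.
\end{proof}

\begin{remark}{\bf (Comparison with~\cite{AM})}
Theorem~1 of~\cite{AM} assumes $\Gamma_x\le0$ on all of $T\X$, so it is contained
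in (b). The difference appears already for one IPC population. Let
$F(x)=g(\tilde b^Tx)\,b$, where $g$ is a scalar function with $g'<0$, and
$\tilde b_j>\tilde b_i$ whenever $b_j>b_i$. On $K(F(x))$ the numbers $b^T\zeta$ and
$\tilde b^T\zeta$ have the same sign and have modulus at least $c|\zeta|$, so the
inequality in (c) holds. The game is contractive only if $b$ and $\tilde b$ define
linearly dependent functionals on $T\X$.
\end{remark}

\begin{remark}{\bf (Limits of the conclusions)}
Stability can fail in (a). Take two Smith populations of unit mass with two
strategies, put $\xi_r:=x_2^r$, and give both the payoff vector
$(0,\ \xi_1+2-2\xi_2)$. For $\Pi=\Pi_I$ and $\zeta\in\cL$ we have
$\Gamma_x(\zeta)=-2(\zeta_2^1)^2$. The equilibria are $\xi=(0,1)$ and $\xi=(1,1)$,
and $\dot\xi_1=\xi_1(1-\xi_1)$ on the segment joining them.

The exponent in (c) is sharp. For one population of unit mass with
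$F(x)=(-x_1,0)$ and $\phi_e(s)=\max\{s,0\}^k$, we have $\dot x_1=-x_1^{k+1}$.

Part (c) is false for $\beta=0$. For Smith's protocol in zero-sum
Rock--Paper--Scissors with unit mass and $W=I$, we have $\dot V=-\sigma$ and
$V\to0$. Eventually all $x_i\ge1/4$, so $g_i\le4V$ and $\sigma\le4\lambda V$. Thus
$\frac{d}{dt}\log V\ge-4\lambda$, and $\int_0^\infty\lambda=\infty$ on every
nonconstant trajectory.
\end{remark}

\section{Games with a Deficit of Contraction}\label{sec:deficit}

IPC models with three or more strategies have no surplus of $\delta$-passivity
with which to offset a deficit of contraction~\cite{PSM},
\cite[Remark~6]{AM}. The next theorem shows that strict contraction in the
directions in which the payoffs vary can offset a deficit in all the others.

\begin{theorem}\label{thm:deficit}
Let all populations be IPC of order $k$. Fix $W$, a vector $p_0\in\R^n$, a matrix
$B$ with $n$ columns, and $M>0$. There is $\epsilon>0$ such that, for every game
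satisfying
\begin{align}
WF(x)&=p_0+B^Tu(x)\quad\text{with }|u(x)|\le M,\label{eq:range}\\
\zeta^TWDF(x)\zeta&\le-|B\zeta|^2+\epsilon|\zeta|^2\label{eq:deficit}
\end{align}
for all $x\in\X$ and $\zeta\in K(F(x))$, the set $NE(F)$ is GAS
and~\eqref{eq:loop} settles at order $k$.
\end{theorem}

\begin{proof}
By~\eqref{eq:range} the payoffs lie in a fixed bounded set, and the constants below
do not depend on the game. Apply Lemma~\ref{lem:cone} to the vectors
$b_e:=(p_0^Ta_e,\,Ba_e)$, whose inner products with $(1,u(x))$ are $w_ed_e$. Since
$p_0^T\nu=\sum_ew_ed_eJ_e-u^TB\nu$, we get
\[
\lambda\le\kappa\big(|p_0^T\nu|+|B\nu|\big)
\le\kappa(1+M)|B\nu|+\sum_e\kappa w_ed_eJ_e .
\]
The switches with $\kappa w_ed_e\le1/2$ contribute at most $\lambda/2$ to the last
sum. For the others, $d_e$ lies in a fixed compact subset of $(0,\infty)$, so
$d_e\le C\Psi_e(d_e)$, and by~\eqref{eq:sigma} they contribute at most $C\sigma$.
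Hence $\lambda\le C(|B\nu|+\sigma)$. As $\sigma$ is bounded, there is $C_1$ with
\[
\lambda^2\le C_1\big(|B\nu|^2+\sigma\big).
\]
Set $\epsilon:=1/(4C_1)$. Then \eqref{eq:flux}, \eqref{eq:Vdot}
and~\eqref{eq:deficit} give
\[
\dot V\le-\sigma-|B\nu|^2+2\epsilon\lambda^2
\le-\tfrac12\big(\sigma+|B\nu|^2\big)\le-c(\lambda^2+\sigma).
\]
So~\eqref{eq:key} holds, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}{\bf (Settling and its robustness)}
Let all populations be IPC of order $k$, and let $F$ be weighted contractive with
weights $W$. Suppose that $N:=\{\zeta\in T\X:\zeta^TWDF(x)\zeta=0\}$ does not
depend on $x$, and that $\xi^TDF(x)\zeta=0$ for all $x\in\X$, $\xi\in T\X$ and
$\zeta\in N$. Let $P$ be the orthogonal projection onto $T\X\cap N^\perp$. Then
the conclusions of Theorem~\ref{thm:deficit} hold for $F$, and for
$F+W^{-1}P\Delta$ whenever $\Delta$ has sufficiently small $C^1$ norm on $\X$.
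\end{corollary}

\begin{proof}
Subtracting from each $F^r$ the mean of its entries changes neither the hypotheses
nor the dynamics, so assume $WF(x)\in T\X$. Let $A:=WDF(x)$, $\zeta\in N$ and
$\xi\in T\X$. Semidefiniteness gives $\xi^T(A+A^T)\zeta=0$, and $\xi^TA\zeta=0$
because $W\xi\in T\X$. Hence $\zeta^TA\xi=0$. It follows that $p_0:=(I-P)WF$ is
constant on $\X$. It also follows, by compactness, that
$\xi^TA\xi=(P\xi)^TA(P\xi)\le-b^2|P\xi|^2$ for some $b>0$ independent of $x$.
Apply Theorem~\ref{thm:deficit} with $B=bP$ and $u=(WF+\Delta)/b$.
\end{proof}

\subsection{Example: Congestion Game with Link-Dependent Headways}
\label{sec:example}

Consider a network with $L$ links. The rows of $R^r\in\{0,1\}^{n^r\times L}$
indicate the links on the routes available to population $r$. A unit of this
population places the load $\mu^r_\ell>0$ on link $\ell$. The link loads and the
payoffs are
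\begin{equation}\label{eq:game}
z_\ell:=\sum_r\mu_\ell^r\,(R^{rT}x^r)_\ell,\qquad F^r(x):=-R^r\Phi(z),
\end{equation}
where $\Phi(z)$ has entries $\Phi_\ell(z_\ell)$, and the delays $\Phi_\ell$ are
continuously differentiable and nondecreasing. In the mixed autonomy model
of~\cite{MH}, each origin-destination (OD) pair has a regular population, with
$\mu_\ell^r=1$, and an autonomous one, with $\mu^r_\ell=\mu_\ell$. The analysis
in~\cite{AM} assumes $\mu_\ell\equiv\mu$.

Choose positive numbers $w^r$ and $\theta_\ell$, and write
\[
\mu_\ell^r=w^r\theta_\ell(1+\epsilon_\ell^r),\qquad
\bar\epsilon:=\max_{r,\ell}|\epsilon_\ell^r|,\qquad
\gamma_\ell:=\theta_\ell\Phi_\ell'(z_\ell).
\]
Populations with the same routes and protocol may be placed in one group. For
$e=(r,i,j)$, let $b_e\in\{0,\pm1\}^L$ be row $j$ of $R^r$ minus row $i$. Let
$\kappa$ be the constant of Lemma~\ref{lem:cone} for these vectors; it depends only
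on the routes.

\begin{corollary}\label{cor:traffic}
Let all populations be IPC, and let $F$ be given by~\eqref{eq:game}.
\begin{enumerate}
\item[(i)] If $w^r$ is constant on each group $G$, and
$\sum_{r\in G}m^r\epsilon_\ell^r=0$ for all $G$ and $\ell$, then every trajectory
converges to the set $NE(F)$.
\item[(ii)] If $0<\gamma_-\le\gamma_\ell\le\gamma_+$ on $\X$ for all $\ell$, and
\begin{equation}\label{eq:band}
\bar\epsilon\,\kappa\sqrt{L\gamma_+/\gamma_-}<1,
\end{equation}
then $NE(F)$ is GAS. If the protocols have order $k$, then~\eqref{eq:loop} also
settles at order $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\zeta\in T\X$ define
\begin{equation}\label{eq:v}
v:=\sum_rw^rR^{rT}\zeta^r,\qquad
\tilde v_\ell:=\sum_r\epsilon_\ell^rw^r(R^{rT}\zeta^r)_\ell .
\end{equation}
The derivative of $z_\ell$ along $\zeta$ is $\theta_\ell(v_\ell+\tilde v_\ell)$, so
\begin{equation}\label{eq:form}
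\zeta^TWDF(x)\zeta=-\sum_\ell\gamma_\ell v_\ell(v_\ell+\tilde v_\ell).
\end{equation}
In case (i), $\tilde v=0$ for $\zeta\in\cL$, and Theorem~\ref{thm:main}(a) applies.

In case (ii), write $\zeta\in K(F(x))$ as $\sum_es_ea_e$, where $s_e\ge0$ is
supported on switches with $d_e=-\Phi(z)^Tb_e>0$. Let $\Lambda:=\sum_ew_es_e$.
Since $v=\sum_ew_es_eb_e$, Lemma~\ref{lem:cone} gives $\Lambda\le\kappa|v|$.
Moreover $|\tilde v_\ell|\le\bar\epsilon\Lambda$. In the norm
$|v|_\gamma^2:=\sum_\ell\gamma_\ell v_\ell^2$ we thus have
\[
|\tilde v|_\gamma\le\bar\epsilon\,\kappa\sqrt{L\gamma_+/\gamma_-}\;|v|_\gamma .
\]
By~\eqref{eq:band} and the Cauchy--Schwarz inequality, \eqref{eq:form} is at most
$-c|v|^2$. Since $|\zeta|\le C\Lambda\le C|v|$, parts (b) and (c) of
Theorem~\ref{thm:main} apply.
\end{proof}

Suppose that a fraction $\alpha$ of the vehicles of every OD pair is autonomous,
and that the two populations of each pair use the same IPC protocol. Then (i) holds
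with $w^r=1$ and $\theta_\ell=\alpha\mu_\ell+1-\alpha$, \emph{for every network and
all values of $\mu_\ell$}. The condition on the fraction is automatic for a single
OD pair. Part (ii) allows unequal fractions and protocols. It includes the model
of~\cite{AM} with positive slopes as the case $\bar\epsilon=0$.

\begin{remark}\label{rem:notweighted}{\bf (No weights exist)}
Take one OD pair joined by three parallel links, with $\Phi_\ell(z)=z$. Let $\zeta$
move mass $s$ of autonomous and mass $s'$ of regular vehicles from link $i$ to link
$j$. Then
\[
\zeta^TWDF\zeta=-(w^{\rm aut}s+w^{\rm reg}s')\big((\mu_i+\mu_j)s+2s'\big).
\]
On this plane $WDF$ is semidefinite, or symmetric, only if
$w^{\rm aut}/w^{\rm reg}=(\mu_i+\mu_j)/2$. Unless $\mu_1=\mu_2=\mu_3$, no weights
make $WF$ contractive or potential.
\end{remark}

The next proposition, proved in the Appendix, rules out all other supply rates as
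well.

\begin{proposition}\label{prop:nopi}
There is a mixed autonomy game with Smith populations that satisfies
Corollary~\ref{cor:traffic}(i), and for which no $\Pi$ satisfies the hypotheses
of~\cite[Theorem~1]{AM}. There is also a game of the form~\eqref{eq:game}, with all
$\Phi_\ell'>0$, whose equilibrium set is unstable under Smith's protocol. Thus
condition~\eqref{eq:band} cannot simply be omitted.
\end{proposition}

\section{Dynamical Models for Payoff}\label{sec:pdm}

Now let the payoffs be generated by a PDM
\[
\dot q=f(q,x),\qquad p=h(q,x),
\]
whose state stays in a closed set $\mathbb Q\subset\R^o$. We assume that $f$ is
locally Lipschitz, that $h$ is continuously differentiable, and that $h(q,x)=F(x)$
whenever $f(q,x)=0$. For a Nash stationary EDM, every rest point of the closed loop
then has $x\in NE(F)$. Definition~\ref{def:groups} now refers to the payoffs $h$,
and Definition~\ref{def:settle} to the full state $(q,x)$.

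As in~\cite{AM}, take a continuously differentiable $Q(q,x)\ge0$ and a function
$\varsigma(q,x)\ge0$, each vanishing exactly where $f$ does. Define
\[
\Gamma_{q,x}(\zeta):=\frac{\partial Q}{\partial q}f+\frac{\partial Q}{\partial x}\zeta
+\varsigma+\psi^T\Pi\psi,\qquad
\psi:=\begin{bmatrix}\frac{\partial h}{\partial q}f+\frac{\partial h}{\partial x}\zeta\\
\zeta\end{bmatrix}.
\]
Theorem~2 of~\cite{AM} requires $\Gamma_{q,x}\le0$ on $T\X$. In the following
theorem, $K$ stands for $K(h(q,x))$, and each inequality is assumed for all
$(q,x)\in\mathbb Q\times\X$. Unlike~\cite{AM}, we state a boundedness assumption
for the global conclusions.

\begin{theorem}\label{thm:pdm}
Let the EDM be Nash stationary and $\delta$-dissipative with supply rate $\Pi$.
\begin{enumerate}
\item[(a)] If $\Gamma_{q,x}\le0$ on $K\cap\cL$, then every bounded trajectory
converges to the set of rest points.
\item[(b)] If $\Gamma_{q,x}\le0$ on $K$, and $Q$ has bounded sublevel sets, then the
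set of rest points is GAS.
\item[(c)] Let all populations be IPC of order $k$, let $\Pi=\Pi_W$, let $\mathbb Q$
be compact, and let $f$ be continuously differentiable. Suppose that, for some
$\beta>0$ and $B\in\R^{o\times n}$,
\begin{equation}\label{eq:pdmstrict}
\beta|f|^2\le Q\le\beta^{-1}|f|^2,\qquad \varsigma\ge\beta|f|^2,\qquad
(B\zeta)^T\frac{\partial f}{\partial x}\zeta\ge\beta|\zeta|^2\quad(\zeta\in K).
\end{equation}
There is $\epsilon>0$ such that, if $\Gamma_{q,x}(\zeta)\le\epsilon|\zeta|^2$ on $K$,
then the set of rest points is GAS and the closed loop settles at order $k$. The
number $\epsilon$ depends only on the EDM, $W$, $B$, $\beta$, and upper bounds for
$f$, $h$ and their first derivatives.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $V:=S(x,h(q,x))+Q(q,x)$ vanishes exactly at the rest points, and
\eqref{eq:diss} gives
\[
\dot V\le-\sigma-\varsigma+\Gamma_{q,x}(\nu).
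\]

(a) The proof of Lemma~\ref{lem:mix} does not depend on how the payoffs are
generated, so $\nu\in K\cap\cL$ on the $\omega$-limit set of a bounded trajectory. At
a maximizer of $V$ over that set we have $0=\dot V\le-\sigma-\varsigma$. The
maximizer is therefore a rest point, and $V$ vanishes on the whole set.

(b) The function $V$ is nonincreasing and has compact sublevel sets. This gives
stability and bounded trajectories, and (a) gives attraction.

(c) Let $Z:=-f^TB\nu$. This function is Lipschitz along trajectories, and
$|\dot\nu|\le C(|\nu|+|f|)$ almost everywhere. By~\eqref{eq:pdmstrict} and Young's
inequality,
\[
\dot Z=-(B\nu)^T\Big(\frac{\partial f}{\partial x}\nu+\frac{\partial f}{\partial q}f\Big)
-f^TB\dot\nu\le-\frac\beta2|\nu|^2+C_2|f|^2
\]
almost everywhere, for some $C_2$. On bounded intervals,
$\phi_e(s)^2=2\int_0^s\phi_e\phi_e'\le C\Psi_e(s)$. Hence $|\nu|^2\le CS$, and
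$|Z|\le C(|f|^2+|\nu|^2)\le CV$. Choose $\eta>0$ so small that $\eta|Z|\le V/2$ and
$\eta C_2\le\beta/2$, and set $\epsilon:=\eta\beta/4$. These choices depend only on
the quantities listed in the statement. The function $\tilde V:=V+\eta Z$ lies
between $V/2$ and $3V/2$, and
\[
\dot{\tilde V}\le-\sigma-\frac\beta2|f|^2-\frac{\eta\beta}4|\nu|^2\le-c\,\cD,
\qquad \cD:=\lambda^2+\sigma+|f|^2 .
\]
Since $\cD$ is bounded and $Q\le C\cD$, Lemma~\ref{lem:power} gives
$\tilde V\le C\cD^{(k+2)/(2k+2)}$. Thus~\eqref{eq:key} holds for $\tilde V$. As
$|\dot x|+|\dot q|\le C\sqrt{\cD}$, the rest of the proof of
Theorem~\ref{thm:main}(c) applies unchanged.
\end{proof}

\subsection{Example: Link-Dependent Headways and Smoothing Dynamics}

In the setting of Section~\ref{sec:example}, let $\Phi_\ell'>0$, and let the drivers
respond to smoothed delays:
\begin{equation}\label{eq:smooth}
\tau\dot q=\Phi(z)-q,\qquad p^r=-R^rq,\qquad \tau>0 .
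\end{equation}
Fix $w^r$, $\theta_\ell$ and a number $\bar z$, and consider factors $\mu_\ell^r$ for
which no link load exceeds $\bar z$. The box
$\mathbb Q:=\prod_\ell[\Phi_\ell(0),\Phi_\ell(\bar z)]$ is then invariant.

\begin{corollary}
Let all populations be IPC, with payoffs~\eqref{eq:smooth} and $q(0)\in\mathbb Q$.
Under the hypotheses of Corollary~\ref{cor:traffic}(i), every trajectory converges to
the set of rest points. If instead the protocols have order $k$ and $\bar\epsilon$ is
sufficiently small, given the other data, then that set is GAS and the closed loop
settles at order $k$.
\end{corollary}

\begin{proof}
We weight the Legendre storage function of~\cite{AM} link by link:
\[
Q:=\sum_\ell\frac1{\tau\theta_\ell}\int_{\Phi_\ell^{-1}(q_\ell)}^{z_\ell}
\big(\Phi_\ell(s)-q_\ell\big)ds,\qquad
\varsigma:=\sum_\ell\frac{z_\ell-\Phi_\ell^{-1}(q_\ell)}{2\tau\theta_\ell}\,f_\ell .
\]
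Both are bounded above and below by positive multiples of $|f|^2$, because
$\Phi_\ell'$ is positive and continuous on $[0,\bar z]$. With $\Pi=\Pi_W$ and the
notation~\eqref{eq:v},
\[
\frac{\partial Q}{\partial q}f=-2\varsigma,\qquad
\frac{\partial Q}{\partial x}\zeta=f^T(v+\tilde v),\qquad
\psi^T\Pi\psi=-f^Tv .
\]
Hence $\Gamma_{q,x}(\zeta)=-\varsigma+f^T\tilde v$. In the first case $\tilde v=0$ on
$\cL$, and Theorem~\ref{thm:pdm}(a) applies.

In the second case, $\Gamma_{q,x}(\zeta)\le C|\tilde v|^2\le C\bar\epsilon^2|\zeta|^2$.
Define $B$ by $B\zeta=v$. Then
\[
(B\zeta)^T\frac{\partial f}{\partial x}\zeta
=\frac1\tau\sum_\ell\gamma_\ell v_\ell(v_\ell+\tilde v_\ell).
\]
For small $\bar\epsilon$ this is at least $c|\zeta|^2$ on $K$, by the proof of
Corollary~\ref{cor:traffic}(ii) with $d_e=-q^Tb_e$. All constants are uniform for
small $\bar\epsilon$, so Theorem~\ref{thm:pdm}(c) applies.
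\end{proof}

\section{Conclusion}

For IPC populations, the dissipativity test of~\cite{AM} needs to be checked only on
improving directions. For attraction alone, it suffices to check those that are also
proportional within groups. A uniform margin on the improving directions, with
protocols of finite order, gives convergence to a single equilibrium. Two questions
about mixed autonomy remain open here. In the setting of
Corollary~\ref{cor:traffic}(i) we have proved convergence to the equilibrium set, but
not to a single point. We also do not know the largest admissible band in
Corollary~\ref{cor:traffic}(ii), and~\eqref{eq:band} may be conservative for large
networks.

\appendices
\section{Proof of Proposition~\ref{prop:nopi}}

Place links $1,2,3$ in series, with $\Phi_\ell(z)=z$ and
$(\mu_1,\mu_2,\mu_3)=(\frac14,\frac34,\frac14)$. Three OD pairs have the main routes
$\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$. Each pair has one other route, a private bypass
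with constant delay. Each pair also has a regular and an autonomous Smith population,
both of unit mass. Corollary~\ref{cor:traffic}(i) applies with $\alpha=1/2$.

Suppose that some $\Pi$ satisfies the hypotheses of~\cite[Theorem~1]{AM}. They involve
the game only through $DF$, so $NE(F+b)$ is GAS for every constant vector $b$. Call the
regular populations of pairs 1 and 2 and the autonomous population of pair 3
\emph{active}. Choose $b$ so that the other three populations strictly prefer their
bypasses at every state. The face on which they use only the bypasses is invariant and
contains $NE(F+b)$. Let $\bar x$ be the point of this face at which each active
population is split evenly. Choose the remaining entries of $b$ so that the active
populations are indifferent at $\bar x$.

On this face, let $\frac12+\xi_i$ be the mass of the $i$th active population on its
main route. The payoff advantages of the main routes are $d=-A\xi$, where
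\[
A=\begin{bmatrix}2&1&1\\1&2&1\\2&2&5/4\end{bmatrix},\qquad \det A=-\frac14 .
\]
Since $A$ is invertible, $\bar x$ is an isolated equilibrium. Smith's protocol gives
$\dot\xi_i=\frac12d_i-\xi_i|d_i|$, so $\dot\xi=-\frac12A\xi+O(|\xi|^2)$. Because
$\det A<0$, the matrix $-A$ has a positive eigenvalue, and $\bar x$ is unstable.
Trajectories starting arbitrarily near $\bar x$ therefore cross a fixed small sphere
around it, which is at positive distance from $NE(F+b)$. This contradicts the stability
of that set.

For the second statement, keep only the active populations and take $b=0$. Give each
bypass an affine delay with a small positive slope, with the intercept chosen so that
even splitting is an equilibrium. The computation above holds with a small diagonal
matrix added to $A$. The determinant remains negative, so the equilibrium set is again
unstable. \hfill$\Box$

\end{document}
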